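# A hidden sparsity penalty in the ELBO of the Bernoulli Variational Autoencoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a variational autoencoder (VAE) for binary data can find sparse loadings, although its likelihood is rotation invariant. With a diagonal encoder covariance and many observed coordinates, it can. For independent, identically distributed symmetric loadings with many or weak factors, the training objective reproduces the Varimax criterion. Its global maximizers recover the true factors when the kurtosis of the loadings is above three and mix them when it is below three. The effect vanishes if the encoder variances do not depend on the input.

## 1 Introduction

The VAE of Kingma and Welling (2014) is often trained in the hope that single latent coordinates will carry a meaning. The likelihood gives no reason for this hope, since rotating the latent space leaves it unchanged.

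We study this issue for observations in $\{0,1\}^d$ and a latent space of dimension $\kappa\ll d$. The decoder draws independent bits with probabilities $\sigma(Wz+b)$, where $\sigma$ is the sigmoid function. Sicks, Korn and Schwaar (2020) compare this "Bernoulli VAE" with the sparse logistic PCA of Lee, Huang and Hu (2010), and test it on data with sparse loadings. However, their lower bound for the training objective (the ELBO) determines $W$ only up to rotation. So does the Bernoulli VAE have any preference for sparse loadings?

Our answer has three parts:

1. For independent symmetric loadings, we identify the preference as Varimax and locate a sharp threshold for recovery at kurtosis three.
2. We prove recovery for every $\kappa$ and every signal strength when a positive fraction of the coordinates load on each factor alone and the other loadings are isotropic.
3. We show that the preference comes from the dependence of the encoder variances on the input.

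The closest work is Reizinger et al. (2022), who identify the gap between ELBO and likelihood as a regularizer for Gaussian decoders. We determine where the gap is minimal in models in which no basis makes it vanish.

Section 2 reviews earlier work, section 3 states the results, section 4 gives examples and section 5 concludes. The proofs are in the supplementary material.

## 2 Background and related work

### 2.1 Related work: Factor rotation

Varimax (Kaiser, 1958) rotates a loading matrix so as to maximize the variance of the squared loadings. Rohe and Zeng (2023) show that it identifies the axes when the rotated vector has independent coordinates with kurtosis above three. Cui et al. (2026) show that it can be biased for other sparse patterns. In these works the analyst chooses the rotation criterion.

The functional we meet below measures how far a family of matrices is from being jointly diagonal. It goes back to Flury (1984) and Pham (2001). Cardoso and Souloumiac (1993) connect joint diagonalization with fourth cumulants.

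### 2.2 Related work: Autoencoder

For a linear Gaussian decoder, a diagonal encoder covariance selects the principal axes (Lucas et al., 2019; Stühmer et al., 2020). This identifies the factors only if the eigenvalues are distinct. Rolínek et al. (2019), Kumar and Poole (2020) and Allen (2024) show that for nonlinear decoders it pushes matrices of decoder derivatives towards diagonal form. Reizinger et al. (2022) compute the resulting gap for Gaussian decoders with vanishing noise.

The recovery statements in this line of work concern decoders for which the relevant matrix can be made diagonal everywhere. Propositions 2 and 3 need neither this nor distinct eigenvalues. Proposition 1, which prepares them, is an analogue of the formula of Reizinger et al. Its proof uses a Gaussian limit of the variational problem, in the spirit of Wang and Blei (2019).

### 2.3 Comparison of the two penalties

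Lee et al. (2010) subtract an $L_1$ norm of the loadings from the log-likelihood. The ELBO also subtracts something from the log-likelihood:
$$
\E_{q_\phi}\log P_\theta(x|Z)-D_{KL}\big(q_\phi(\cdot|x)\,\|\,\mathcal N(0,I)\big)=\log P_\theta(x)-D_{KL}\big(q_\phi(\cdot|x)\,\|\,P_\theta(\cdot|x)\big). \tag{1}
$$
For a diagonal $q_\phi$, the last term depends on the basis.

The bound of Sicks et al. (2020, 2021) replaces the curvature $\sigma'$ by the constant $1/4$. The optimal encoder precision is then $I+W^TW/4$ for every input, so a diagonal encoder only asks for orthogonal columns of $W$. We keep the exact curvature.

## 3 Theoretical results

### 3.1 Assumptions and limit of the ELBO

Fix $\kappa\ge2$. Let $v^{(1)},v^{(2)},\ldots\in\mathbb R^\kappa$ be bounded vectors whose empirical distributions converge weakly to a law $\nu$ with $\int vv^Td\nu\succ0$. Independent draws from such a $\nu$ with bounded support qualify almost surely. The first $d$ vectors are the rows of the true loading matrix $V$. The data distribution $P_*$ is given by
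$$
Z^*\sim\mathcal N(0,I_\kappa),\qquad X_j\mid Z^*\sim Bern\big(\sigma([VZ^*]_j)\big)\quad\text{independently}.
$$

We fit a VAE with prior $\mathcal N(0,I_\kappa)$ and unconstrained parameters $\theta=(W,b)\in\mathbb R^{d\times\kappa}\times\mathbb R^d$. The encoder is $q_\phi(\cdot|x)=\mathcal N(\mu_z(x),\Sigma_z(x))$, where $\mu_z$ and the diagonal matrix $\Sigma_z\succ0$ are arbitrary functions of $x$. Let $\mathcal L(\phi,\theta)$ be the expectation of (1) under $P_*$. Maximizing it is the same as minimizing
$$
G_d(\phi,\theta):=\mathbb E\log P_*(X)-\mathcal L(\phi,\theta)=D_{KL}(P_*\|P_\theta)+\mathbb E\,D_{KL}\big(q_\phi(\cdot|X)\,\|\,P_\theta(\cdot|X)\big). \tag{2}
$$

A sequence $(\phi_d,\theta_d)$ is *optimal* if $G_d(\phi_d,\theta_d)-\inf G_d\to0$ as $d\to\infty$. The VAE *recovers the loadings* if every optimal sequence satisfies
$$
\min_\Pi\ \frac1d\|W_d-V\Pi\|_F^2\to0,
$$
where $\Pi$ runs over the signed permutation matrices.

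For fixed $d$, the sample space is finite and every observation has a nonnegative loss. The ratio of sample loss to population loss therefore tends to one uniformly in $(\phi,\theta)$. Our results thus cover maximizers of the sample ELBO when the sample size grows fast enough with $d$.

From now on $f:=\sigma'$ and $Z\sim\mathcal N(0,I_\kappa)$. Define
$$
H(z):=\int f(v^Tz)\,vv^T\,d\nu(v),\qquad g(a):=\exp\mathbb E\log\big(a^TH(Z)a\big).
$$
For an invertible $A$ with columns $a^{(1)},\ldots,a^{(\kappa)}$, put
$$
J(A):=\frac12\Big[\|A^{-1}\|_F^2-\kappa+\sum_{k}\log g(a^{(k)})-\mathbb E\log\det H(Z)\Big]. \tag{3}
$$

**Proposition 1.** *Under the assumptions above:*

1. *For every invertible $A$, $\inf_\phi G_d(\phi,(VA,0))\to J(A)$.*
2. *$J$ attains its minimum and $\inf G_d\to\min J$. Every optimal sequence satisfies*
$$
\inf_{A\in\arg\min J}\ \frac1d\|W_d-VA\|_F^2\to0,\qquad \frac1d|b_d|^2\to0 .
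$$

*If $\Sigma_z$ must be constant in $x$, both statements hold with $g$ replaced by $\bar g(a):=\mathbb E\,a^TH(Z)a$.*

By Hadamard's inequality, $J(A)=0$ requires $A^TH(z)A$ to be diagonal for all $z$. This is rare. Differentiating twice at $z=0$ shows that it forces $\int(v^Ta^{(k)})^2(v^Ta^{(l)})^2d\nu=0$ for $k\ne l$. In other words, almost every coordinate must load on at most one factor. As soon as the factors overlap in every basis, the VAE has to compromise.

### 3.2 Recovery of sparse loadings

We first consider independent loadings. Assume that under $\nu$
$$
v_k=\epsilon\lambda_k\xi_k,\qquad 0<\epsilon\le1,\quad B^{-1}\le\lambda_k\le B,\quad|\xi_k|\le B, \tag{4}
$$
where $\xi_1,\ldots,\xi_\kappa$ are independent and symmetric with variance one. Write $m_k:=\mathbb E\xi_k^4$ for the kurtosis, $\|A\|_4^4:=\sum_{k,l}A_{kl}^4$, and
$$
\eta:=\frac1{\kappa+\epsilon^{-2}} .
$$
The number $\eta$ is small if there are many factors or if the loadings are weak. Either condition is enough.

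**Proposition 2.** *Assume (4). There is a constant $C$, depending only on $B$, such that the following holds.*

1. *If $m_k\ge3+C\eta$ for all $k$, the VAE recovers the loadings.*
2. *Let the $v_k$ be identically distributed with kurtosis $m$. Then there is $\zeta\in[\eta^2/C,\,C\eta^2]$ such that, for all orthogonal $R$,*
$$
\Big|J(R)-J(I)-\zeta\,(m-3)\big(\kappa-\|R\|_4^4\big)\Big|\le C\eta^3\big(\kappa-\|R\|_4^4\big). \tag{5}
$$
3. *If in addition $m<3$, let $\tilde A$ be any minimizer of $J$ with its columns scaled to unit length. Then $\|\tilde A\|_4^4\le C/(3-m)$.*

To interpret (5), note that the population Varimax criterion is
$$
\mathrm{Vx}(R):=\sum_k\mathrm{Var}\big([R^T\xi]_k^2\big)=2\kappa+(m-3)\|R\|_4^4 .
$$
For fixed $m\neq3$ we therefore have, uniformly in $R$,
$$
J(R)-J(I)=\zeta\,(1+O(\eta))\,\big(\mathrm{Vx}(I)-\mathrm{Vx}(R)\big).
$$
The ELBO thus contains Varimax up to a small relative error. Because the error is relative, recovery is exact at fixed $\kappa$ and $\epsilon$.

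Part 3 describes the other side of the threshold. The quantity $\|\tilde A\|_4^4$ lies between $1$ and $\kappa$, and equals $\kappa$ under recovery. For $m<3$ it stays bounded as $\kappa$ grows. A typical learned factor is then spread over a number of true factors proportional to $\kappa$.

The next result needs no small parameter.

**Proposition 3.** *Let $\nu=\nu_0+\nu_1+\dots+\nu_\kappa$. Suppose that the measure $\nu_0$ is invariant under all orthogonal maps, and that for $k\geq1$ the measure $\nu_k$ is nonzero and concentrated on $\mathbb Re_k\setminus\{0\}$. Then the minimizers of $J$ are the signed permutations, and the VAE recovers the loadings.*

The coordinates that load on a single factor may form an arbitrarily small fraction, and the VAE is not told which ones they are.

### 3.3 Consequences for the net architecture

Sicks et al. (2020) disconnect the variance layer from the input, which is optimal for their bound. For the exact ELBO this has the following effect, even if the constant variances are trained.

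**Corollary 1.** *Let $\Sigma_z$ be constant in $x$. The minimizers in proposition 1 are then exactly the orthogonal matrices that diagonalize $\mathbb EH(Z)$. If $\nu$ is invariant under signed permutations, then for every orthogonal $R$ there is an optimal sequence with $W_d=VR$.*

Such a VAE has, in the limit, only a preference for principal axes. The preference for sparsity lies in the difference between the geometric mean $g$ and the arithmetic mean $\bar g$.

## 4 Examples

The following examples are computed analytically.

### 4.1 Disjoint blocks

The simulations of Sicks et al. (2020) use two disjoint blocks of coordinates, one for each factor. Keep the proportions fixed and give both blocks the same strength $t$, so that $\nu=p\,\delta_{te_1}+p\,\delta_{te_2}+(1-2p)\delta_0$. Principal axes are now useless, but proposition 3 applies. We have $J(I)=0$. Since $\log f(u)=-|u|+O(1)$, the rotation by $45^\circ$ costs
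$$
\mathbb E\log\frac{f(tZ_1)+f(tZ_2)}{2\sqrt{f(tZ_1)f(tZ_2)}}=\frac t2\,\mathbb E\big||Z_1|-|Z_2|\big|+O(1)
$$
per observation. The preference can therefore be arbitrarily strong.

### 4.2 Overlapping supports

Let each loading be $\pm1$ with probability $p/2$ each and zero otherwise. The kurtosis is $1/p$. For all large $\kappa$, the VAE recovers the loadings if $p<1/3$ and mixes them if $p>1/3$. Here a typical coordinate loads on about $p\kappa$ factors. The preference is weak: by (5), $J$ varies over the rotations by $O(1/\kappa)$.

### 4.3 Kurtosis alone is not enough

Let $\kappa=2$, and let the loadings be independent and symmetric, with modulus $\delta^{-1/3}$ with probability $\delta$ and modulus $1$ otherwise. The kurtosis tends to infinity as $\delta\to0$.

Write $H_\delta$ and $J_\delta$ for the resulting functions. Then $H_\delta-(1-\delta)^2H_0$ is positive semidefinite with norm $O(\delta^{1/3})$, so $J_\delta\to J_0$ pointwise. For $\delta=0$ all rows lie on the two diagonals. By proposition 3, applied in rotated coordinates, the $45^\circ$ rotation is strictly better than $I$. Recovery thus fails for small $\delta$, and the term $C\eta$ in proposition 2 cannot be omitted.

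## 5 Conclusion and possible extensions

With a diagonal, input-dependent encoder covariance, the Bernoulli VAE recovers sparse loadings in two broad settings without an added penalty. This is a reason to keep the variance layer connected when the loadings are to be interpreted.

Our results concern global optima of a correctly specified model with known $\kappa$ and zero true biases. We prove no rates in $d$ or in the sample size, and nothing about gradient descent. It remains open whether sparse Gaussian loadings minimize (3) at the true axes for every $\kappa$ and every signal strength.

## A Supplementary Material

Auxiliary notation is local to each subsection, and $c,C$ are positive constants that may change from line to line. The function $f$ is even, decreases to zero in $|u|$, and satisfies
$$
f(u+t)\ge e^{-|t|}f(u). \tag{6}
$$
Hence $ce^{-C|z|}I\preceq H(z)\preceq CI$, and the expectations in (3) are finite.

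We use the following standard facts.

- The divergence $D_{KL}$ does not increase under measurable maps and is jointly lower semicontinuous under weak convergence. For every event $E$,
$$
D_{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2. \tag{7}
$$
- If random concave functions on $\mathbb R^\kappa$ converge pointwise in probability to a function with a unique maximizer, their maximizers converge to it in probability (Andersen and Gill, 1982, appendix II).
- A polynomial of degree two in independent random signs satisfies $\|\cdot\|_p\le(p-1)\|\cdot\|_2$ for $p\ge2$ (Bonami, 1970).
- For independent centred $U_k$ with total variance $s^2$, the distribution function of $\sum U_k/s$ is within $C\sum\mathbb E|U_k|^3/s^3$ of the standard normal one (Berry–Esseen).

### A.1 Proof of proposition 1

Let $\gamma=\mathcal N(0,I)$. For positive definite $D$ and $\Lambda$, put
$$
K(D,\Lambda):=D_{KL}\big(\mathcal N(0,D)\,\|\,\mathcal N(0,\Lambda^{-1})\big)=\tfrac12\big[\mathrm{tr}(D\Lambda)-\kappa-\log\det(D\Lambda)\big].
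$$
Over diagonal $D$, the minimum is attained at $D_{kk}=1/\Lambda_{kk}$. Consequently, for $a_0\in\mathbb R^\kappa$,
$$
D_{KL}\big(\gamma\,\|\,\mathcal N(a_0,AA^T)\big)+\mathbb E\min_{D\text{ diagonal}}K\big(D,A^TH(Z)A\big)=J(A)+\tfrac12|A^{-1}a_0|^2. \tag{8}
$$
If the minimum is taken outside the expectation, it is attained at $D_{kk}=1/\bar g(a^{(k)})$, and (8) holds with $\bar g$ in place of $g$.

Write $w^{(j)}$ for the rows of $W$. Call a sequence of decoders *regular with limit $(A,a_0)$* if $A$ is invertible, the pairs $(w^{(j)},b_j)$ are bounded uniformly in $j$ and $d$, and
$$
\tfrac1d\big(\|W-VA\|_F^2+|b-Va_0|^2\big)\to0 .
$$

**Step 1: The posterior of a regular sequence.** The Hessian of $-d^{-1}\log P_\theta(x,z)$ in $z$ is
$$
\Lambda_d(z)=\frac1d\Big[I+\sum_jf([Wz+b]_j)\,w^{(j)}w^{(j)T}\Big].
$$
It does not depend on $x$, and converges locally uniformly to $\Lambda(z):=A^TH(Az+a_0)A$. By (6), $ce^{-C|z|}I\preceq\Lambda_d(z)\preceq CI$ for large $d$.

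Let $\hat z=\hat z(x)$ be the posterior mode. The posterior law of $h=\sqrt d\,(Z-\hat z)$ is $\rho_d(\hat z)$, where $\rho_d(z)$ has density proportional to $e^{-\Psi_d(z,h)}$ and
$$
\Psi_d(z,h)=\int_0^1(1-t)\,h^T\Lambda_d\big(z+th/\sqrt d\big)h\,dt .
$$
This function is convex in $h$ and vanishes at $h=0$. Therefore
$$
ce^{-C|z|}\min(|h|^2,|h|)\le\Psi_d(z,h)\le C|h|^2 .
$$
If $z_d\to z$ and $D_d\to D\succ0$, dominated convergence gives
$$
\rho_d(z_d)\to\mathcal N(0,\Lambda(z)^{-1})\ \text{ weakly},\qquad D_{KL}\big(\mathcal N(0,D_d)\,\|\,\rho_d(z_d)\big)\to K(D,\Lambda(z)). \tag{9}
$$
The same bounds give $D_{KL}(\mathcal N(0,D)\|\rho_d(z))\le C(1+|z|)$ for $D$ in a compact set of positive definite matrices.

Now let $X\sim P_*$ and condition on $Z^*=y$. The concave function $d^{-1}\log P_\theta(X,z)$ converges pointwise in probability to
$$
\int\Big[\sigma(v^Ty)\,v^T(Az+a_0)-\log\big(1+e^{v^T(Az+a_0)}\big)\Big]d\nu .
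$$
The limit is strictly concave and stationary at $Az+a_0=y$. Hence
$$
\hat z(X)\to A^{-1}(Z^*-a_0)\quad\text{in probability}. \tag{10}
$$

**Step 2: Upper bound.** Let $\hat y$ and $\rho_d$ belong to the true decoder $(V,0)$. Let $D(y)$ be continuous, with values in a compact set of positive diagonal matrices. For $\theta=(VA,0)$, choose the encoder $\mathcal N(A^{-1}\hat y,D(\hat y)/d)$.

Let $Y$ be $A$ times a sample of this encoder, and put $\gamma_A=\mathcal N(0,AA^T)$. In the variable $Y$, the fitted model differs from the true one only in having the prior $\gamma_A$. Thus
$$
G_d=\mathbb E\,D_{KL}\big(\mathcal N(0,AD(\hat y)A^T)\,\|\,\rho_d(\hat y)\big)+\mathbb E\log\frac{d\gamma}{d\gamma_A}(Y).
$$

The true posterior density $e^{-U}$ satisfies $(y-\hat y)^T\nabla U(y)\ge|y-\hat y|^2$. Integration by parts gives $\mathbb E|Z^*-\hat y|^2\le\kappa$ and then $\mathbb E|Z^*-\hat y|^4\le\kappa(\kappa+2)$. So $\mathbb E|\hat y|^4$ is bounded, and both integrands above are uniformly integrable. By (9) and (10),
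$$
G_d\to\mathbb E\,K\big(D(Z),A^TH(Z)A\big)+D_{KL}(\gamma\|\gamma_A).
$$
Take $D_{kk}(y)=1/(\delta+[A^TH(y)A]_{kk})$ and let $\delta\downarrow0$. For constant variances, take $D_{kk}=1/\bar g(a^{(k)})$. In both cases (8) yields
$$
\limsup_d\ \inf_\phi G_d(\phi,(VA,0))\le J(A). \tag{11}
$$

**Step 3: Bounded divergence implies regularity.** Suppose that $D_{KL}(P_*\|P_{\theta_d})$ is bounded. We show that some subsequence is regular, and that along it
$$
\liminf D_{KL}(P_*\|P_{\theta_d})\ge D_{KL}\big(\gamma\,\|\,\mathcal N(a_0,AA^T)\big). \tag{12}
$$

Compactify $\mathbb R^{\kappa+1}$ by adding a sphere of directions. Put $p_\omega(z)=\sigma(w^Tz+b)$ for a finite point $\omega=(w,b)$, and $p_\omega(z)=\mathbf 1\{w^Tz+b>0\}$ for a direction. The map $\omega\mapsto p_\omega\in L^2(\gamma)$ is continuous. With $\omega_j=(w^{(j)},b_j)$, the empirical laws of $(v^{(j)},\omega_j)$ converge along a subsequence to some $\pi$.

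For continuous $t$, consider $T_t=d^{-1}\sum_jt(v^{(j)},\omega_j)X_j$. Its variance given the latent variable is $O(1/d)$ in both models. Hence, in probability,
$$
T_t-\int t\,\sigma(v^TZ^*)\,d\pi\to0\ \text{ under }P_*,\qquad T_t-\int t\,p_\omega(Z)\,d\pi\to0\ \text{ under }P_{\theta_d}. \tag{13}
$$
Let $t$ run through a countable dense family, and collect the two integrals into maps $S_*,S:\mathbb R^\kappa\to\mathbb R^{\mathbb N}$. By lower semicontinuity, the law of $S_*(Z)$ has finite divergence from that of $S(Z)$, so it is absolutely continuous with respect to it. By Lusin's theorem, the law of $S(Z)$ is carried by a $\sigma$-compact subset of the range of $S$. Thus for almost every $y$ there is a $z$ with $S_*(y)=S(z)$, which means
$$
\sigma(v^Ty)=p_\omega(z)\quad\pi\text{-almost surely}.
$$

The left side lies in $(0,1)$, so $\pi$ gives no mass to directions and $v^Ty=w^Tz+b$ almost surely. Modulo $\pi$-null sets, the functions $v^Ty$ form a space of dimension $\kappa$. The functions $w^Tz+b$ form an affine space of dimension at most $\kappa$ that contains almost every point of the first space. The two spaces are therefore equal, and their parameters are related by an affine bijection $y=Az+a_0$. This gives
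$$
w=A^Tv,\qquad b=a_0^Tv\qquad\pi\text{-almost surely}. \tag{14}
$$

Next put $T=V^TX/d$ and $F(y)=\int v\,\sigma(v^Ty)\,d\nu$. The derivative of $F$ is $H\succ0$, so $F$ is injective and open. By (13) and (14), $T-F(Z^*)\to0$ under $P_*$, and $T-F(AZ+a_0)\to0$ under $P_{\theta_d}$. Lower semicontinuity and injectivity give (12).

It remains to exclude large rows. Suppose that $\omega_{j(d)}$ converges to a direction $(w,b)$ along a further subsequence. Choose an open ball $O$ on whose closure $w^Tz+b$ does not vanish. Say it is positive there, the other case being symmetric. Let $O'$ be a smaller concentric ball and
$$
E=\{T\in F(AO'+a_0),\ X_{j(d)}=0\}.
$$
Under $P_{\theta_d}$, the first condition forces $Z\in O$ up to an event of vanishing probability. On $O$, the conditional probability of $X_{j(d)}=0$ tends to zero uniformly. Hence $P_{\theta_d}(E)\to0$. On the other hand,
$$
\liminf P_*(E)\ge\mathbb E\big[\mathbf 1\{Z\in AO'+a_0\}\,\sigma(-C|Z|)\big]>0 .
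$$
This contradicts (7). The rows are therefore bounded, and (14) gives regularity.

**Step 4: Lower bound.** Take a regular subsequence from step 3, with arbitrary encoders. Pass to a subsequence along which (10) holds almost surely. After the substitution $h=\sqrt d(z-\hat z)$, the last divergence in (2) has the form
$$
D_{KL}\big(\mathcal N(\mu_d,D_d)\,\|\,\rho_d(\hat z)\big),\qquad D_d=d\,\Sigma_z(X).
$$
By (9), $\rho_d(\hat z)\to\mathcal N(0,\Lambda^{-1})$ almost surely, where $\Lambda=A^TH(Z^*)A$.

Fix an outcome. Along any subsequence on which the divergence is bounded, the laws $\mathcal N(\mu_d,D_d)$ are tight by (7). So $(\mu_d,D_d)$ has a cluster point $(\mu,D)$. Lower semicontinuity shows that $D\succ0$ and that the limit inferior of the divergence along the corresponding subsequence is at least $K(D,\Lambda)$. Fatou's lemma, (12) and (8) now give
$$
\liminf G_d\ge J(A)+\tfrac12|A^{-1}a_0|^2. \tag{15}
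$$

For constant variances, $D_d$ is deterministic, and we may assume that its diagonal converges in $[0,\infty]^\kappa$. If a limit entry is $0$ or $\infty$, the argument above shows that $G_d\to\infty$. Otherwise the same $D$ serves for all outcomes, and we obtain (15) with $\bar g$.

Part 1 follows from (11) and (15). For part 2, an optimal sequence satisfies $\limsup G_d\le\inf J$ by (11). Each of its subsequences therefore has a regular subsequence satisfying (15). For its limit, $A$ must minimize $J$ and $a_0$ must vanish. This proves all the claims. ∎

### A.2 A criterion for recovery and proof of corollary 1

Applying $u-1-\log u\ge0$ to the squared singular values of $A^{-1}$ gives
$$
\|A^{-1}\|_F^2-\kappa+\log(\det A)^2\ge0, \tag{16}
$$
with equality exactly for orthogonal $A$.

**Lemma 1.** *Suppose that*
$$
g(a)>\sum_ka_k^2\,g(e_k)\quad\text{whenever $a$ has at least two nonzero entries}. \tag{17}
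$$
*Then the minimizers of $J$ are the signed permutations, and the VAE recovers the loadings.*

*Proof.* Since $g$ is homogeneous of degree two, the two sides of (17) are equal on the axes. Hadamard's inequality, applied to $\mathrm{diag}(g(e_k)^{1/2})A$, gives
$$
\prod_kg(a^{(k)})\ge(\det A)^2\prod_kg(e_k).
$$
With (16) we get $J(A)\ge J(I)$. Equality holds exactly if $A$ is orthogonal and all its columns lie on axes. Recovery follows from proposition 1. ∎

*Proof of corollary 1.* Put $\bar H=\mathbb EH(Z)$. Hadamard's inequality gives $\prod_k\bar g(a^{(k)})\ge(\det A)^2\det\bar H$, with equality exactly if $A^T\bar HA$ is diagonal. Combining this with (16) identifies the minimizers. If $\nu$ is invariant under signed permutations, $\bar H$ commutes with all of them and is a multiple of $I$. Proposition 1 then gives the last claim. ∎

### A.3 Proof of proposition 2

Here $\|\cdot\|_p$, for $2\le p<\infty$, is the $L^p$ norm with respect to $Z$. All constants depend only on $B$ and $p$. Put $\tau^2=1+\kappa\epsilon^2$, so that $\eta=\epsilon^2/\tau^2\le1/\kappa$. Define
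$$
F(z)=\mathbb E_\xi f(v^Tz),\qquad M(z)=\mathbb E_\xi\big[f(v^Tz)\,\xi\xi^T\big],\qquad Y=\frac{M(Z)}{F(Z)}-I .
$$
For a unit vector $a$, let $y(a)=a^TYa$ and $\Gamma(a)=\exp\mathbb E\log(1+y(a))$.

With $\Delta=\epsilon\,\mathrm{diag}(\lambda_k)$ we have $H=\Delta M\Delta$, so $g(\Delta^{-1}a)$ is a constant multiple of $\Gamma(a)$. Condition (17) is thus equivalent to the same inequality for $\Gamma$ on the unit sphere. By symmetry of the $\xi_k$,
$$
Y(Sz)=S\,Y(z)\,S\quad\text{for every diagonal sign matrix }S. \tag{18}
$$

**Step 1: A lower bound for $F$.** Put $\ell(z)=\sum_k|z_k|^3/|z|^2$. For fixed $z\neq0$, the standard deviation $s$ of $v^Tz$ is comparable to $\epsilon|z|$, and the Berry–Esseen error is at most $C\ell(z)/s$. For $r=1+C'\ell(z)$ with $C'$ large, it follows that
$$
\mathbb P_\xi(|v^Tz|\le r)\ge c\min(1,r/s).
$$
Indeed, for $r\le2s$ the normal probability is at least $0.4\,r/s$ and absorbs the error. For $r>2s$ we use Chebyshev's inequality. By (6),
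$$
F(z)\ge \frac{c\,e^{-C\ell(z)}}{1+\epsilon|z|}.
$$

For $t>0$, Jensen's inequality gives $\mathbb Ee^{t\ell(Z)}\le\kappa\,\mathbb E[Z_1^2e^{t|Z_1|}/|Z|^2]$. This is bounded uniformly in $\kappa$, because $Z_1^2\le|Z|^2$ and $\mathbb E(Z_2^2+\dots+Z_\kappa^2)^{-1}=1/(\kappa-3)$ for $\kappa\ge4$. Hence
$$
\|1/F\|_p\le C\tau. \tag{19}
$$

**Step 2: The entries of $Y$.** Fourier inversion for the logistic density gives $f(u)=\int e^{itu}\hat f(t)\,dt$ with $\hat f(t)=t/(2\sinh\pi t)>0$. Let $\chi_i$ be the characteristic function of $\xi_i$, and put $s_i=\epsilon\lambda_itZ_i$. Fix $k\ne l$ and write $P(t)=\prod_{i\ne k,l}\chi_i(s_i)$. Then
$$
\begin{aligned}
F&=\int\chi_k(s_k)\,\chi_l(s_l)\,P\hat f\,dt,\\
M_{kk}-F&=-\int(\chi_k''+\chi_k)(s_k)\,\chi_l(s_l)\,P\hat f\,dt,\\
M_{kl}&=-\int\chi_k'(s_k)\,\chi_l'(s_l)\,P\hat f\,dt .
\end{aligned}
$$
For $n\in\{0,2,4\}$, set $F_n=\int t^nP\hat f\,dt$ and $I_n=\int t^n|P|\hat f\,dt$.

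If $\xi_i'$ is an independent copy of $\xi_i$, then $(\xi_i+\xi_i')^2/2$ has mean one and is at most $2B^2$. Therefore
$$
\mathbb E\chi_i(s_i)^2=\mathbb E\exp\big(-\epsilon^2\lambda_i^2t^2(\xi_i+\xi_i')^2/2\big)\le\exp\big(-c\min(\epsilon^2t^2,1)\big).
$$
Since $|\chi_i|\le1$, independence gives $\|P(t)\|_p\le C\exp(-c\kappa\min(\epsilon^2t^2,1))$. By Minkowski's inequality and $\tau^2\le1+\kappa$,
$$
\|I_n\|_p\le C\int t^ne^{-c\kappa\epsilon^2t^2}\hat f\,dt+Ce^{-c\kappa}\le C\tau^{-n-1}. \tag{20}
$$

For all real $s$ we have $|\chi_i'(s)|\le|s|$ and
$$
\chi_i(s)=1+O(s^2),\qquad\chi_i'(s)=-s+O(|s|^3),\qquad(\chi_i''+\chi_i)(s)=\tfrac{m_i-1}2s^2+O(s^4).
$$
With $u_i=(m_i-1)\lambda_i^2/2$ and $Q=Z_k^2+Z_l^2$, this yields
$$
\begin{aligned}
F&=F_0+O(\epsilon^2QI_2),\\
M_{kk}-F&=-u_kZ_k^2\,\epsilon^2F_2+O(\epsilon^4Q^2I_4),\\
M_{kl}&=-\lambda_k\lambda_lZ_kZ_l\,\epsilon^2F_2+O(\epsilon^4Q^2I_4).
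\end{aligned}
$$
The variable $F_0$ is $F$ evaluated with $Z_k=Z_l=0$. By (6), $F_0\ge e^{-C\sqrt Q}F$, so (19) also holds for $F_0$.

Define $\Theta=\epsilon^2F_2/F_0$, which is independent of $(Z_k,Z_l)$. Hölder's inequality, (19) and (20) give $\|\Theta\|_p\le C\eta$ and $\|F_0/F-1\|_p\le C\eta$. They also bound the last two error terms, divided by $F$, by $C\epsilon^4\tau^{-4}=C\eta^2$. Hence
$$
\|Y_{kk}+u_kZ_k^2\Theta\|_p\le C\eta^2,\qquad\|Y_{kl}+\lambda_k\lambda_lZ_kZ_l\Theta\|_p\le C\eta^2. \tag{21}
$$
The first bound also holds for $Y_{ll}$, with the same $\Theta$.

By Jensen's inequality, $\mathbb E\chi_i(s_i)\ge e^{-\epsilon^2\lambda_i^2t^2/2}$. Thus $\mathbb EF_2\ge\int t^2e^{-B^2\tau^2t^2/2}\hat f\,dt\ge c\tau^{-3}$. Since $\epsilon^2\mathbb EF_2=\mathbb E[\Theta F_0]\le C\|\Theta\|_2/\tau$, we obtain
$$
c\eta^2\le\mathbb E\Theta^2\le C\eta^2. \tag{22}
$$

**Step 3: Moments of $y(a)$.** We claim that, for all unit vectors $a$,
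$$
\|y(a)\|_p\le C\eta,\qquad\|(1+y(a))^{-1}\|_p\le C. \tag{23}
$$
By (21), every entry of $Y$ has norm at most $C\eta$. This bounds the diagonal part $\sum a_k^2Y_{kk}$. By (18), we may attach independent random signs to the $a_k$ without changing the law of the off-diagonal part. The inequalities of Bonami and Minkowski then bound its norm by
$$
C\Big(\sum_{k<l}a_k^2a_l^2\|Y_{kl}\|_p^2\Big)^{1/2}\le C\eta .
$$

For the second claim, choose $k$ with $a_k^2\ge1/\kappa$. By (6), removing the term $v_kz_k$ from $f(v^Tz)$ changes it by a factor of at most $e^{C|z_k|}$. After the removal we can integrate over $\xi_k$, using $\mathbb E_{\xi_k}(a^T\xi)^2\ge a_k^2$. This gives
$$
1+y(a)\ge\kappa^{-1}e^{-C|Z_k|}.
$$
The first claim shows that $\mathbb P(y(a)<-1/2)\le C\eta^{2p}\le C\kappa^{-2p}$. By the Cauchy–Schwarz inequality, $\mathbb E(1+y(a))^{-p}\le2^p+C$, which proves (23).

**Step 4: Expansion of $\Gamma$.** Define the remainder $r$ by
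$$
\Gamma(a)=1+\mathbb Ey(a)-\tfrac12\mathrm{Var}\,y(a)+r(a).
$$
Let $a$ move along a great circle at unit speed. Then $\dot y=2a^TY\dot a$ and $\ddot y=2\dot a^TY\dot a-2y$. By (23) and polarization, $y$, $\dot y$ and $\ddot y$ are $O(\eta)$ in every $L^p$.

The function $\rho(y)=\log(1+y)-y+y^2/2$ satisfies
$$
|\rho(y)|\le|y|^3\max\Big(1,\frac1{1+y}\Big),\qquad\rho'(y)=\frac{y^2}{1+y},\qquad\rho''(y)=\frac{y(2+y)}{(1+y)^2}.
$$
We may differentiate under the expectation, since for fixed $\kappa$ all integrands are bounded by a multiple of $e^{C|Z|}$. By (23) and Hölder's inequality, the $C^2$ norms of $\mathbb Ey$, $\mathbb Ey^2$ and $\mathbb E\rho(y)$ along the circle are $O(\eta)$, $O(\eta^2)$ and $O(\eta^3)$, respectively. With $n=\log\Gamma=\mathbb Ey-\frac12\mathbb Ey^2+\mathbb E\rho(y)$, we have
$$
r=\big(e^n-1-n-\tfrac12n^2\big)+\mathbb E\rho(y)+\tfrac12(n-\mathbb Ey)(n+\mathbb Ey).
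$$
Hence $|\ddot r|\le C\eta^3$.

For each $k$, write $a=\pm e_k\cos s+a'\sin s$ with a unit vector $a'\perp e_k$ and $0\le s\le\pi/2$. By (18), $r$ is even in $s$ along this circle. Therefore
$$
|r(a)-r(e_k)|\le C\eta^3s^2\le C\eta^3(1-a_k^2).
$$
Multiplying by $a_k^2$ and summing gives $|r(a)-\sum_ka_k^2r(e_k)|\le C\eta^3\sum_{k<l}a_k^2a_l^2$.

Again by (18), the entries $Y_{kl}$ with $k<l$ are centred, and they are uncorrelated with each other and with the diagonal entries. So $\mathbb Ey(a)=\sum_k a_k^2\,\mathbb EY_{kk}$ and
$$
\sum_ka_k^2\,\mathrm{Var}\,Y_{kk}-\mathrm{Var}\,y(a)=\sum_{k<l}a_k^2a_l^2\big[\mathrm{Var}(Y_{kk}-Y_{ll})-4\,\mathbb EY_{kl}^2\big].
$$
Insert (21), and write $\Theta_{kl}$ for the variable $\Theta$ of the pair $k,l$. Its independence of $(Z_k,Z_l)$ gives
$$
\Gamma(a)-\sum_ka_k^2\,\Gamma(e_k)=\sum_{k<l}a_k^2a_l^2\big(\delta_{kl}+O(\eta^3)\big), \tag{24}
$$
where
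$$
\delta_{kl}=\big(u_k^2+u_l^2-2\lambda_k^2\lambda_l^2\big)\,\mathbb E\Theta_{kl}^2+\tfrac12(u_k-u_l)^2\,\mathrm{Var}\,\Theta_{kl}.
$$

**Step 5: Conclusion.** Suppose that all $m_k\ge3+\delta$ with $\delta>0$. Then $u_k^2+u_l^2\ge2u_ku_l\ge2(1+\delta)\lambda_k^2\lambda_l^2$, and (22) gives $\delta_{kl}\ge c\delta\eta^2$. If $\delta/\eta$ is large enough, (24) implies (17). Lemma 1 proves part 1.

In the identically distributed case, put $\zeta=\lambda_1^4(m+1)\,\mathbb E\Theta_{12}^2/8$, which is of order $\eta^2$ by (22). Then $\delta_{kl}=4\zeta(m-3)$, and all $\Gamma(e_k)$ are equal. Since $\Gamma=e^{O(\eta)}$, (24) and the mean value theorem give
$$
\log g(a)-\log g(e_1)=\Big(1-\sum_ka_k^4\Big)\big(2\zeta(m-3)+O(\eta^3)\big)\qquad(|a|=1). \tag{25}
$$
Summing over the columns of $R$ proves part 2.

For part 3, (16) and Hadamard's inequality give $\|A^{-1}\|_F^2-\kappa+\sum_k\log|a^{(k)}|^2\ge0$. By (25),
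$$
J(A)-J(I)\ge-\zeta(3-m)\big(\kappa-\|\tilde A\|_4^4\big)-C\kappa\eta^3 .
$$
The matrix $R_{kl}=\kappa^{-1/2}(\cos+\sin)(2\pi kl/\kappa)$ is orthogonal and has $R_{kl}^2\le2/\kappa$, so $\|R\|_4^4\le2$. By part 2,
$$
J(R)-J(I)\le-\zeta(3-m)(\kappa-2)+C\kappa\eta^3 .
$$
A minimizer satisfies $J(A)\le J(R)$. Thus $\|\tilde A\|_4^4\le2+C\kappa\eta/(3-m)$. As $\kappa\eta\le1$ and $3-m\le2$, part 3 follows. ∎

### A.4 Proof of proposition 3

We verify (17). For a unit vector $a$, put
$$
q_a(z)=\int(a^Tv)^2f(v^Tz)\,d\nu_0,\qquad h_k(t)=\int v_k^2\,f(v_kt)\,d\nu_k .
$$
Each $h_k$ is positive, even and decreases to zero in $|t|$. We have
$$
a^TH(Z)a=\sum_ka_k^2Q_k,\qquad Q_k:=q_a(Z)+h_k(Z_k).
$$
Write $\mathrm{GM}(U)=\exp\mathbb E\log U$ and $Q=\sum_k a_k^2Q_k$. Jensen's inequality gives
$$
\frac{\sum_ka_k^2\,\mathrm{GM}(Q_k)}{g(a)}=\sum_ka_k^2\,\mathrm{GM}(Q_k/Q)\le\sum_ka_k^2\,\mathbb E[Q_k/Q]=1. \tag{26}
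$$

Suppose that $a_k,a_l\ne0$ with $k\ne l$. Equality in (26) would make the positive continuous function $Q_k/Q_l$ constant on $\mathbb R^\kappa$. But take $z=te_k$ with $t\to\infty$. Then $h_k(t)\to0$, and $q_a(z)\to0$ because $\nu_0$ gives no mass to $\{v_k=0\}\setminus\{0\}$. Since $h_l(0)>0$, the ratio tends to zero. So (26) is strict.

It remains to show that $\mathrm{GM}(Q_k)\ge g(e_k)$. Condition on $|Z|=r$. By the invariance of $\nu_0$, we have $q_a(Z)=\alpha-\beta\,(a^TZ)^2/r^2$, where $\alpha=\int v_2^2f(rv_1)\,d\nu_0$ and
$$
\beta=\int(v_2^2-v_1^2)f(rv_1)\,d\nu_0=\frac12\int(v_2^2-v_1^2)\big(f(rv_1)-f(rv_2)\big)\,d\nu_0\ge0 .
$$
Thus $q_a(Z)$ has the same conditional law as $q_{e_k}(Z)$. Moreover, $q_{e_k}(Z)$ and $h_k(Z_k)$ are both nonincreasing functions of $|Z_k|$.

For given marginal laws, the expectation of a product is largest when the factors are similarly ordered (the Hardy–Littlewood rearrangement inequality). Hence, for $t>0$,
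$$
\mathbb E\big[e^{-tq_a(Z)}e^{-th_k(Z_k)}\ \big|\ |Z|=r\big]\le\mathbb E\big[e^{-tq_{e_k}(Z)}e^{-th_k(Z_k)}\ \big|\ |Z|=r\big].
$$
Insert this into $\log u=\int_0^\infty(e^{-t}-e^{-tu})\,dt/t$ and integrate over $r$. We obtain
$$
\mathbb E\log Q_k\ge\mathbb E\log\big(q_{e_k}(Z)+h_k(Z_k)\big)=\log g(e_k).
$$
Together with the strict inequality in (26), this proves (17). Lemma 1 completes the proof. ∎
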